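\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Sharp Converse and a Battery Threshold for the Energy Harvesting Relay with a Noisy Second Hop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove converse results for the binary two-hop channel of Abdollahi Bafghi, Mirmohseni and Aref. The relay gains one energy unit for each received ``1'', spends $m$ units on each transmitted ``1'' and stores at most $U\ge m$ units. The first hop is noiseless and the second hop is memoryless. First, we show that the capacity is at most $1.8848\ldots$ times their achievable rate, for all $m$, $U$ and all second hops. No smaller constant works, as a Z-channel with $m=U=12$ shows. Next, we fix $U\ge m\ge2$ and take a binary symmetric second hop with crossover probability $(1-\delta)/2$, where $\delta\to0$. The capacity is within $O(\delta^4)$ of the average energy bound if and only if $U\ge2m-1$. In this range we characterize the exact $\delta^4$ coefficient by a convex minimization, which we solve for $(m,U)=(2,3)$. For $m\ge3$ and every smaller battery, the gap has order $\delta^3$.
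\end{abstract}

\section{Introduction}
A relay that is powered by the signal it receives needs a code which delivers both data and energy. If its battery is finite, the symbols it may send depend on the whole past of both hops. Thus the system has memory even if the links have none, and it is hard to tell how good a given coding scheme is.

The trade-off between rate and delivered energy on one link was formulated by Varshney \cite{varshney}. Fouladgar and Simeone treated a harvesting relay with unlimited storage \cite{fouladgar}, and Popovski et al.\ bounded the rates of two nodes that exchange a finite stock of energy \cite{popovski}. For a transmitter with random energy arrivals, Ozel and Ulukus showed that with an infinite battery only the average energy matters \cite{ozel}. The noiseless channel with a unit battery was studied by Tutuncuoglu et al.\ through timing \cite{tutuncuoglu}, and its capacity was made computable by Shemuel et al.\ \cite{shemuel}.

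The two-hop relay channel with finite battery (THRC-FB) was introduced by Abdollahi Bafghi, Mirmohseni and Aref \cite{bma}. They obtained a single-letter achievable rate, which we call $R_0$, and left the upper bound open. Their later paper \cite{bma2} adds noise to the first hop, and gives the same rate $R_0$ when only the second hop is noisy. We know of no earlier bound on the distance between $R_0$ and the capacity.

The output of the relay obeys a token bucket constraint, whose Gaussian version was studied by Jog and Anantharam \cite{jog}. For the smallest battery, $U=m$, this is a run-length constraint. For noisy run-length constrained channels, low noise expansions were found by Han and Marcus \cite{han} and dual upper bounds by Thangaraj \cite{thangaraj}. The work closest to our high noise results is that of Pfister \cite{pfister}. He showed that forbidding two consecutive ones (the constraint of the case $m=U=2$) does not change the leading term of the capacity of a very noisy binary symmetric channel (BSC).

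In this paper, we find how far $R_0$ can be improved when the first hop is noiseless. First, we show that the largest possible factor, over all $m$, $U$ and all memoryless second hops, is $1.8848\ldots$, and we find the largest factor for each $m\ge7$ separately. The extremal second hop is a very noisy Z-channel, as in the problem of the loss of a uniform input \cite{shulman}. Next, we turn to a very noisy BSC with fixed $U\ge m\ge2$. Here $R_0$ misses a constant fraction of the capacity, and the leading term of the capacity does not depend on $U$. The battery appears in the next term, which changes its order at $U=2m-1$. From this size on, we characterize that term exactly. The link between second-order mutual information and squared correlations is known for fixed dimension \cite{prelov}. We need it for words whose length grows with the noise, and we obtain it there from hypercontractivity.

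\section{System Model}
\textbf{Notation}: Logarithms are natural. The binary entropy function is $h$, and $h^{-1}$ is its inverse with values in $[0,1/2]$. We write $[a:b]=\{a,\dots,b\}$ and $X^n=(X_1,\dots,X_n)$. The Frobenius norm of a matrix $A$ is $\|A\|$, and $A^{[n]}$ is its restriction to the indices $[1:n]$.

We use the model of \cite{bma,bma2}, with integers $U\ge m\ge1$. In slot $i$ the transmitter sends $x_{1,i}\in\{0,1\}$, which reaches the relay without error. The relay sends $x_{2,i}\in\{0,1\}$, a function of the symbols it received before slot $i$. Its battery level $u_i\in[0:U]$ satisfies
\begin{equation}
u_i\ge m x_{2,i},\qquad u_{i+1}=\min\{U,\;u_i+x_{1,i}-m x_{2,i}\}.
\label{eq:battery}
\end{equation}
The receiver sees the relay's symbols through a memoryless channel $W$ with a finite output alphabet and two distinct rows. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability. It does not depend on $u_1$, because $U$ slots suffice to fill the battery. From now on, $X_i$ and $Y_i$ denote the input and output of $W$ in slot $i$.

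Let $I_W(p)$ be the mutual information across $W$ for a Bernoulli$(p)$ input. The rate of \cite[Theorem 2]{bma} is
\begin{equation}
R_0=\sup\,\min\Big\{\sum_{u}\pi_u I_W(p_u),\ \sum_u\pi_uH(X_{1|u}\mid X_{2|u})\Big\}.
\label{eq:R0}
\end{equation}
The supremum is over policies, that is, joint laws of the two inputs $(X_{1|u},X_{2|u})$ at each level $u$. Here $p_u=P(X_{2|u}=1)$ must vanish for $u<m$. The battery chain must have a single closed class, containing a self-loop, and $\pi$ is its stationary law. For a noiseless $W$, \eqref{eq:R0} is the rate of \cite[Theorem 1]{bma}.

Two notions describe a relay which receives only ones. A word is \emph{safe} if such a relay, starting at level $m$, can send it and end at level at least $m$. The update \eqref{eq:battery} is monotone in $u_i$, so concatenations of safe words are safe. A \emph{battery process} is a stationary process $(V_i,X_i)_{i\in\mathbb Z}$ with values in $[1:U]\times\{0,1\}$ such that
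\begin{equation}
V_i\ge mX_i,\qquad V_{i+1}=\min\{U,\;V_i+1-mX_i\}.
\label{eq:virtual}
\end{equation}
One unit overflows in slot $i$ exactly when $V_i=U$ and $X_i=0$. We call the probability $\eta$ of this event the \emph{waste} of the process. Taking expectations in \eqref{eq:virtual} gives $\E X_i=(1-\eta)/m$.

\section{THRC-FB with an Arbitrary Second Hop}
We begin with a coding lemma and a converse lemma, which are used in both main theorems. The coding scheme takes block Markov transmission and backward decoding from \cite{bma}, but the transmitter places its message in the positions of rare pauses.

\begin{lemma}\label{lem:code}
Let $X^n$ be a random safe word and let $r=\frac1nI(X^n;Y^n)$. Then $C\ge r/(1+h^{-1}(r))$. In particular, $C\ge r-o(r^2)$ as $r\to0$.
\end{lemma}

\begin{IEEEproof}
\textit{Codebook generation:} We may assume $r>0$. Fix $0<r'<r$. By the channel coding theorem, there are codes for $W$ of rate $r'$ and length $N\to\infty$, with vanishing maximal error probability, whose codewords are concatenations of safe words. Let $k=\lceil Nh^{-1}(r)\rceil$. Since $\binom Nk=e^{Nr+o(N)}$, we can also give each message its own $k$-subset of $[1:N]$.

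\textit{Encoding:} After filling the battery, we send messages $M_1,\dots,M_{B-1}$ in $B$ blocks, with $M_0$ and $M_B$ fixed. Block $b$ has $N$ steps. In step $j$ the relay sends the $j$-th symbol $x$ of the codeword of $M_{b-1}$. If $j$ is not in the subset of $M_b$, the transmitter sends $1$ and the step takes one slot. Otherwise the step takes two slots. The transmitter sends $0$ and then $1$, and the relay, having seen the $0$, sends $0$ in the second slot. In both cases the level moves from $u$ to $\min\{U,u+1-mx\}$, so the relay never lacks energy. Each block takes $N+k$ slots.

\textit{Decoding:} The relay reads $M_b$ from the positions of the zeros. The receiver treats the blocks in the order $B,B-1,\dots,2$. Knowing $M_b$, it deletes the $k$ extra slots of block $b$ and decodes $M_{b-1}$.

\textit{Error probability analysis:} By considering the first wrong decision, the error probability is at most $B-1$ times that of the code. Now let $N\to\infty$, $B\to\infty$ and $r'\to r$. The last claim holds because $h^{-1}(r)=o(r)$.
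\end{IEEEproof}

\begin{lemma}\label{lem:conv}
There is a battery process, depending on $m$, $U$ and $W$, such that $C\le\frac1nI(X^n;Y^n)$ for all $n$. In particular,
\begin{equation}
C\le\bar I:=\max_{p\le1/m}I_W(p).
\label{eq:avg}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take codes of length $N\to\infty$ whose rates tend to $C$ and whose error probabilities vanish. Set $V_1=U$ and run the recursion \eqref{eq:virtual} on the relay's symbols. By induction $V_i\ge u_i$, so $V_i\ge mX_i$. There are $n$ ways to cut $[1:N]$ into consecutive intervals of length $n$ and at most two shorter end pieces. Since $W$ is memoryless, mutual information is subadditive over each cut. Fano's inequality and averaging over the cuts give
\[
NC-o(N)\le I(X^N;Y^N)\le\frac1n\sum_{i=0}^{N-n}I(X_{i+1},\dots,X_{i+n};Y_{i+1},\dots,Y_{i+n})+2n\ln2 .
\]
Shift $(V_i,X_i)$ by a uniformly random time. Along a subsequence, all finite-dimensional laws converge to those of a battery process. Mutual information is concave and continuous in the input law, so this process has the stated property. The case $n=1$ gives \eqref{eq:avg}.
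\end{IEEEproof}

We call \eqref{eq:avg} the average energy bound. The next lemma compares $I_W$ with $\zeta(p)=-p\ln p$.

\begin{lemma}\label{lem:shape}
The ratio $I_W(p)/\zeta(p)$ is nondecreasing on $(0,1)$.
\end{lemma}

\begin{IEEEproof}
Fix $a\in(0,1)$, let $c=I_W(a)/\zeta(a)$ and let $f=I_W-c\zeta$. Then $f(0)=f(a)=f(1)=0$. Omitting outputs which never occur, we have
\[
-pf''(p)=\sum_y\frac{(W(y|1)-W(y|0))^2}{W(y|1)+(1/p-1)W(y|0)}-c,
\]
which is nondecreasing in $p$. So for some $t\in[0,1]$, $f$ is convex on $[0,t]$ and concave on $[t,1]$. If $t\le a$, concavity gives $f\ge0$ on $[a,1]$. If $t>a$, convexity and $f(0)=f(a)=0$ give $f\ge0$ on $[a,t]$, and then concavity gives $f\ge0$ on $[t,1]$.
\end{IEEEproof}

Let $q_m$ be the root of the increasing function $\psi_m(p)=\ln p+1+(m-1)p$, and define
\[
\gamma_m=\frac{\ln m}{m\,q_m}.
\]

\begin{theorem}\label{thm:factor}
For all $U\ge m\ge1$ and all $W$,
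\[
C\le\gamma_{12}R_0,\qquad\gamma_{12}=1.8848\ldots
\]
Moreover, $\sup_{U,W}C/R_0=\gamma_m$ for each $m\ge7$, and this supremum is approached by Z-channels with $U=m$. In particular, the constant $\gamma_{12}$ cannot be lowered.
\end{theorem}

\begin{IEEEproof}
\textit{Two policies:} In both policies, the transmitter sends $1$ and the relay sends $0$ at every level below $U$. At level $U$ the relay sends $1$ with probability $p\in(0,1)$.

In the first policy, the transmitter's symbol at level $U$ is $1$ if the relay sends $1$, and a fair bit otherwise. Each $1$ of the relay is followed by $m-1$ slots below level $U$. Hence
\begin{equation}
R_0\ge\frac{\min\{I_W(p),(1-p)\ln2\}}{1+(m-1)p}.
\label{eq:polA}
\end{equation}
For $p\le1/5$ the minimum is $I_W(p)$, because $h(1/5)<\frac45\ln2$. In the second policy, the transmitter's symbol at level $U$ is an independent fair bit. Each $1$ of the relay is followed by $m-\frac12$ slots below level $U$ on average. Since $I_W(p)\le\ln2$,
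\begin{equation}
R_0\ge\frac{I_W(p)}{1+(m-\frac12)p}.
\label{eq:polB}
\end{equation}

\textit{The case $m\le6$:} Let $p$ attain the maximum in \eqref{eq:avg}. For $m\le4$, \eqref{eq:polB} gives $\bar I\le(2-\frac1{2m})R_0\le\frac{15}8R_0$. For $m=5,6$, \eqref{eq:polA} gives $\bar I\le(2-\frac1m)R_0\le\frac{11}6R_0$. Both constants are below $\gamma_{12}$.

\textit{The case $m\ge7$:} Here $\psi_m(1/m)<0<\psi_m(1/5)$, so $1/m<q_m<1/5$. Also $\zeta(q_m)=q_m(1+(m-1)q_m)$, and $\zeta$ increases on $[0,1/m]$. Lemma~\ref{lem:shape} and \eqref{eq:polA} give
\[
C\le\bar I\le\frac{\zeta(1/m)}{\zeta(q_m)}I_W(q_m)=\gamma_m\frac{I_W(q_m)}{1+(m-1)q_m}\le\gamma_mR_0 .
\]

\textit{The largest $\gamma_m$:} To the digits shown, $(q_{11},q_{12},q_{13})=(0.115687,\,0.109864,\,0.104712)$ and $(\gamma_{11},\gamma_{12},\gamma_{13})=(1.8843,\,1.8848,\,1.8843)$. Put $\gamma=\gamma_{12}$ and $s=\ln m$. The sign of $\gamma-\gamma_m$ is that of
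\[
F(s)=-\psi_m\Big(\frac{\ln m}{m\gamma}\Big)=s-\ln s-\frac{s(1-e^{-s})}{\gamma}+\ln\gamma-1 .
\]
We have $F''(s)=s^{-2}+(s-2)e^{-s}/\gamma>0$ for $s\ge\ln7$. This convex function vanishes at $\ln12$ and is positive at $\ln11$ and $\ln13$. Therefore $\gamma_m\le\gamma$ for all integers $m\ge7$.

\textit{Sharpness:} Let $U=m\ge7$, and let $W$ be the Z-channel with $W(1|0)=0$ and $W(1|1)=\theta$. Uniformly in $p$,
\[
I_W(p)=h(\theta p)-ph(\theta)=\theta\zeta(p)+O(\theta^2).
\]
When $U=m$, under any policy the relay sends $1$ only at level $m$, and then spends at least $m-1$ slots below that level. Thus
\begin{equation}
R_0\le\max_p\frac{I_W(p)}{1+(m-1)p}\qquad(U=m).
\label{eq:R0up}
\end{equation}
The derivative of $\zeta(p)/(1+(m-1)p)$ has the sign of $-\psi_m(p)$. So its maximum is $q_m$, and $R_0\le\theta q_m+O(\theta^2)$.

Define the \emph{periodic word} of length $mL$ by putting ones on a uniformly chosen residue class modulo $m$. It becomes safe when $m$ zeros are appended. On the Z-channel, any received $1$ reveals the class, while the all-zero output has the same probability under all classes. Hence Lemma~\ref{lem:code} applies with
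\[
r=\frac{(1-(1-\theta)^L)\ln m}{m(L+1)}.
\]
This gives $\liminf_{\theta\to0}C/R_0\ge\gamma_mL/(L+1)$, and $L$ is arbitrary.
\end{IEEEproof}

\section{THRC-FB with a Very Noisy Symmetric Second Hop}
In this section $U\ge m\ge2$ are fixed, $W$ is the BSC with crossover probability $(1-\delta)/2$, and $\delta\to0$. Implied constants may depend on $m$ and $U$. Uniformly in $p$, we have $I_W(p)=2\delta^2p(1-p)+O(\delta^4)$. Also $\bar I=I_W(1/m)$. We study the gap
\[
\Delta=I_W(1/m)-C\ge0 .
\]
Let $T_i=2(X_i-1/m)$, so that $|T_i|\le2$. For a battery process, let $c_k=\E T_0T_k$ and $K=\sum_{k\ge1}c_k^2$. Define
\begin{equation}
\kappa(m,U)=\inf\{K:\text{battery processes with waste }\eta=0\}.
\label{eq:kappa}
\end{equation}
This is a convex problem, since each $c_k$ is linear in the law of the process.

We first expand the mutual information. For a random word $X^n$ let $\alpha=\frac1n\sum_i\E X_i$, and put
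\[
T_S=\prod_{i\in S}T_i,\qquad w_k=\sum_{S\subseteq[1:n],\,|S|=k}(\E T_S)^2,\qquad\chi(\beta)=\sum_{k\ge1}\beta^{2k}w_k .
\]
Let $\mu=1-2/m$, $b=\delta/\sqrt{1-\mu^2\delta^2}$ and $\lambda=I_W'(1/m)=\delta\ln\frac{1+\mu\delta}{1-\mu\delta}$. Note that $2\mu\delta^2\le\lambda=O(\delta^2)$.

\begin{lemma}\label{lem:exp}
For $\delta\le1/2$ and every random word $X^n$, there is $D\ge0$ with
\begin{equation}
\frac1nI(X^n;Y^n)=I_W(1/m)-\lambda\Big(\frac1m-\alpha\Big)-\frac Dn,\qquad\Big|D-\frac{\chi(b)}2\Big|\le\frac{\chi(2b)^{3/2}}2 .
\label{eq:exp}
\end{equation}
If $n\delta^2\to0$, then uniformly over the law of $X^n$,
\begin{equation}
D=\big(\tfrac12+o(1)\big)(\delta^2w_1+\delta^4w_2)+O(n^3\delta^6).
\label{eq:short}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Q$ be the output law for a Bernoulli$(1/m)$ input, and let $D=D(P_{Y^n}\|Q^n)$. Then
\[
I(X^n;Y^n)=\sum_i\E D(W(\cdot|X_i)\|Q)-D .
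\]
The $i$-th summand is an affine function of $\E X_i$ which dominates $I_W$ and meets it at $1/m$. So it is the tangent there, and the identity follows.

Under $Q^n$, the variables $Z_i=(2Y_i-1+\mu\delta)/\sqrt{1-\mu^2\delta^2}$ are independent with mean $0$ and variance $1$. Moreover $W(Y_i|X_i)/Q(Y_i)=1+bT_iZ_i$. With $Z_S=\prod_{i\in S}Z_i$, we obtain
\[
\Lambda:=\frac{P_{Y^n}}{Q^n}-1=\sum_{S\ne\emptyset}b^{|S|}(\E T_S)Z_S,\qquad\E_Q\Lambda=0,\qquad\E_Q\Lambda^2=\chi(b).
\]
We use the general hypercontractivity theorem \cite[Chapter 10]{odonnell} in the following form. If both values of each $Z_i$ have probability at least $\nu$, and $0\le\rho\le\nu^{1/6}/\sqrt2$, then the $L^3$ norm of $\sum_S\rho^{|S|}a_SZ_S$ is at most $(\sum_Sa_S^2)^{1/2}$. Taking $\nu=1/4$ and $\rho=1/2$ gives $\E_Q|\Lambda|^3\le\chi(2b)^{3/2}$.

For $x\ge-1$ we have $|(1+x)\ln(1+x)-x-x^2/2|\le|x|^3/2$. This follows from the power series for $x\le0$ and from Taylor's theorem for $x>0$. Since $D=\E_Q(1+\Lambda)\ln(1+\Lambda)$, \eqref{eq:exp} is proved.

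Finally, $w_k\le(4n)^k/k!$. If $n\delta^2\to0$, then $\chi(2b)\to0$, and the terms with $k\ge3$ contribute $O(n^3\delta^6)$ to $\chi(b)$ and $\chi(2b)$. This gives \eqref{eq:short}.
\end{IEEEproof}

If $\eta=0$, then $V_{i+1}\equiv V_i+1\pmod m$. So there is a random \emph{phase} $\Phi\in[1:m]$ with $V_i\equiv i-\Phi\pmod m$ for all $i$. By stationarity, $\Phi$ is uniform, the conditional laws given $\Phi=\phi$ are shifts of one another, and each is invariant under a shift by $m$. Let
\[
G_\phi(i,j)=\E[T_iT_j\mid\Phi=\phi],\qquad G=\frac1m\sum_\phi G_\phi,\qquad\text{so that }G(i,j)=c_{|i-j|}.
\]

\begin{lemma}\label{lem:phase}
If a battery process has $\eta=0$ and $K<\infty$, then $\sum_jG_\phi(i,j)^2<\infty$ and $\E[T_i\mid\Phi=\phi]=0$ for all $i$ and $\phi$.
\end{lemma}

\begin{IEEEproof}
Positive semidefinite matrices have nonnegative Frobenius inner products. Hence
\[
\|G_\phi^{[n]}\|^2\le m^2\|G^{[n]}\|^2\le m^2n(c_0^2+2K).
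\]
Since $G_\phi(i+m,j+m)=G_\phi(i,j)$, dividing by $n$ and letting $n\to\infty$ gives the first claim. Let $a=(\E[T_i\mid\Phi=\phi])_{i\in[1:n]}$. The matrix $G_\phi^{[n]}-aa^{\top}$ is positive semidefinite, so $|a|^2\le\|G_\phi^{[n]}\|=O(\sqrt n)$. The entries of $a$ are periodic, so they must all vanish.
\end{IEEEproof}

\begin{theorem}\label{thm:threshold}
Fix $U\ge m\ge2$, and let the second hop be the BSC with crossover probability $(1-\delta)/2$, where $\delta\to0$.
\begin{enumerate}
\item[(a)] If $U\ge2m-1$, then $0<\kappa(m,U)<\infty$ and
\[
C=I_W(1/m)-\tfrac12\kappa(m,U)\,\delta^4+o(\delta^4).
\]
\item[(b)] If $U\le2m-2$, then $\Delta/\delta^4\to\infty$ and $\Delta=O(\delta^3)$. If also $m\ge3$, then $\Delta=\Theta(\delta^3)$.
\item[(c)] $\kappa(2,3)=(\sqrt2-1)/2$. Thus for $(m,U)=(2,3)$,
\[
C=\frac{\delta^2}2-\frac{3\sqrt2-4}{12}\,\delta^4+o(\delta^4).
\]
\end{enumerate}
\end{theorem}

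\begin{IEEEproof}
\textit{Finiteness and positivity of $\kappa$:} Suppose $U\le2m-2$. Then $X_i=1$ requires $V_i\in[m:2m-2]$, so $X_i=0$ whenever $V_i\equiv-1\pmod m$. This contradicts the second conclusion of Lemma~\ref{lem:phase}, and therefore $\kappa=\infty$.

Suppose $U\ge2m-1$. A \emph{frame} is a word of length $m$ with a single $1$ in a uniformly random position. It takes the battery from level $m$ back to level $m$ without overflow, and $\E T_i=0$ in each of its slots. Independent frames with a uniform phase form a battery process with $\eta=0$ and $c_k=0$ for $k\ge m$. So $\kappa<\infty$.

Every process with $\eta=0$ satisfies $\sum_{i=1}^nT_i=\frac2m(V_1-V_{n+1})$. Therefore
\[
nc_0+2\sum_{k=1}^{n-1}(n-k)c_k\le4U^2/m^2 .
\]
Since $c_0\ge4/m^2$, the choice $n=2U^2$ gives $\sum_k(n-k)c_k\le-n/m^2$. By the Cauchy--Schwarz inequality, $K\ge3/(2m^4U^2)$. So $\kappa>0$.

\textit{Converse at order $\delta^4$:} For each $\delta$, take the battery process of Lemma~\ref{lem:conv}. By Lemma~\ref{lem:exp}, for every $n$,
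\begin{equation}
\Delta\ge\frac{\lambda\eta}m+\frac Dn,\qquad w_1=\frac{4n\eta^2}{m^2},\qquad w_2=\sum_{k=1}^{n-1}(n-k)c_k^2 .
\label{eq:gap}
\end{equation}
Suppose that $\Delta/\delta^4$ tends to a finite limit $d$ along a sequence $\delta\to0$. Then \eqref{eq:short} with $n=1$ forces $\eta\to0$. Along a subsequence, the finite-dimensional laws converge to those of a battery process with $\eta=0$. By \eqref{eq:short} with $n$ fixed, this limit satisfies $d\ge\frac12\sum_{k<n}(1-k/n)c_k^2$. Letting $n\to\infty$ proves
\[
\liminf_{\delta\to0}\Delta/\delta^4\ge\kappa/2 .
\]
This is the converse in (a) and the first claim in (b).

\textit{Converse at order $\delta^3$:} Let $m\ge3$, $U\le2m-2$ and $n=m\lceil1/\delta\rceil$. If $\eta>1/(2n)$, then \eqref{eq:gap} gives $\Delta\ge\mu\delta^2/(mn)=\Omega(\delta^3)$. Otherwise, with probability at least $1/2$ there is no overflow in $[1:n]$. On this event, the slots with $V_i\equiv-1\pmod m$ form a residue class, and $T_i=-2/m$ on all of them. Hence
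\[
\frac{2n^2}{m^4}\le\E\sum_{j=1}^m\Big(\sum_{i\in[1:n],\ i\equiv j\ (\mathrm{mod}\ m)}T_i\Big)^2\le4n+2n\sqrt{w_2},
\]
where the last step is the Cauchy--Schwarz inequality. So $w_2=\Omega(n^2)$, and \eqref{eq:short} gives $\Delta\ge\Omega(n\delta^4)-O(n^2\delta^6)=\Omega(\delta^3)$.

\textit{Achievability at order $\delta^3$:} The periodic word of length $n=m\lceil1/\delta\rceil$ has $\alpha=1/m$, $w_1=0$ and $w_2\le8n^2$. By Lemma~\ref{lem:exp}, its information per slot is $I_W(1/m)-O(\delta^3)$. Appending $m$ zeros makes it safe and costs a further $O(\delta^3)$. Lemma~\ref{lem:code} completes the proof of (b).

\textit{Construction at order $\delta^4$:} Let $U\ge2m-1$, and fix a battery process with $\eta=0$ and $K<\infty$. Implied constants may now depend on this process. We cut it into independent pieces to suppress its higher correlations. The pieces are joined without overflow, and the joints are put at random positions. Let
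\[
J=\lceil\delta^{-1}\rceil,\qquad\ell_0=m\lceil\delta^{-5/4}\rceil,\qquad s=\lceil\delta^{-7/4}\rceil,\qquad g=m\lfloor U/m\rfloor .
\]
A \emph{core} is a sample of $X^{\ell_0}$ given $\Phi=1$. Its initial level $V_1$ and final level $V_{\ell_0+1}$ are positive multiples of $m$. Among such levels, the word $0^m$ moves up by $m$, the word $110^{m-2}$ moves down by $m$, and the word $10^{m-1}$ keeps the level, all without overflow. So we can choose an \emph{entry word} from level $m$ to $V_1$ and an \emph{exit word} from $V_{\ell_0+1}$ to level $m$, each of length $g$ and determined by that level.

Let $\tau$ be uniform on $[1:J]$. A \emph{segment} consists of $\tau$ frames, the entry word, the core, the exit word and $J-\tau$ frames. The frames, the core and $\tau$ are independent. The segment has length $\ell=\ell_0+2g+mJ$. It goes from level $m$ to level $m$ without overflow, so it has exactly $\ell/m$ ones.

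Finally, choose $\phi$ uniformly in $[1:m]$. Our word consists of $\phi-1$ zeros, $s$ independent segments and $m+1-\phi$ zeros. It is safe, its length is $n=s\ell+m=\Theta(\delta^{-3})$, and $\alpha=1/m-1/n$.

\textit{Moments of one segment:} Primes denote the quantities $w_k$ and $\chi$ of a segment. By Lemma~\ref{lem:phase}, $\E[T_i\mid\tau]$ vanishes outside the entry and exit words. A given slot lies in these words for at most $2g$ values of $\tau$. So $|\E T_i|\le4g/J$ and $\sum_i|\E T_i|\le4g$, which gives
\begin{equation}
w_1'\le16g^2/J=O(\delta).
\label{eq:w1}
\end{equation}

If a random vector $T$ has second moment matrix $A$, then for any random variable $\Xi$,
\begin{equation}
\sum_j(\E\,\Xi T_j)^2\le\|A\|\,\E\,\Xi^2 .
\label{eq:bessel}
\end{equation}
Indeed, $a=\E\,\Xi T$ satisfies $|a|^4=(\E\,\Xi a^\top T)^2\le(a^\top Aa)\,\E\,\Xi^2\le|a|^2\|A\|\,\E\,\Xi^2$.

Given $\tau$, the second moment matrix of the segment agrees with $G_1^{[\ell]}$ on pairs of core slots. We bound the sum of squares of its other entries. The frames are centered and independent of the rest, so they contribute $O(J)$. Each slot of the entry and exit words contributes $O(\sqrt\ell)$, by \eqref{eq:bessel} applied to the core. The entries of $G_1^{[\ell]}$ outside the core contribute $O(J)$, by Lemma~\ref{lem:phase}. These bounds are uniform in $\tau$, and $J=o(\ell)$. Averaging over $\tau$, the second moment matrix $A'$ of a segment satisfies
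\begin{equation}
\|A'-G_1^{[\ell]}\|^2=o(\ell),\qquad\|A'\|^2=O(\ell).
\label{eq:matrix}
\end{equation}
Thus $w_2'=O(\ell)$. Applying \eqref{eq:bessel} with $\Xi=T_S$ for each set $S$ of size $k-1$ gives $w_k'\le\|A'\|(4\ell)^{k-1}/(k-1)!$. Therefore, for $\beta\le2b$,
\begin{equation}
\chi'(\beta)=\beta^4w_2'+O(\delta^3)+O(\delta^6\ell^{5/2})=\beta^4w_2'+o(\ell\delta^4).
\label{eq:segment}
\end{equation}
In the last step we used that $\ell\delta^4$ has order $\delta^{11/4}$, while $\delta^6\ell^{5/2}$ has order $\delta^{23/8}$.

\textit{Moments of the whole word:} Let $\chi_\phi$ be the function $\chi$ of the word given $\phi$. By independence,
\[
1+\chi_\phi(\beta)=(1+\chi'(\beta))^s(1+4\beta^2/m^2)^m .
\]
For $\beta\le2b$ we have $s\chi'(\beta)=O(n\delta^4)$, and $n\delta^4=\Theta(\delta)$. So by \eqref{eq:segment},
\[
\chi_\phi(\beta)=s\chi'(\beta)+O(\delta^2)=s\beta^4w_2'+o(n\delta^4).
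\]
All terms of $\chi_\phi(\beta)$ are nonnegative, and the term with $k=2$ is at least $s\beta^4w_2'$. Hence the terms with $k\ne2$ sum to $o(n\delta^4)$. By Jensen's inequality, this remains true when $\phi$ is random. That is,
\begin{equation}
\chi(\beta)=\beta^4w_2+o(n\delta^4)\qquad(\beta\le2b).
\label{eq:whole}
\end{equation}

It remains to find $w_2$. Let $A_\phi$ be the second moment matrix of the word given $\phi$. On pairs of slots in a common segment, its squared distance from $G_\phi^{[n]}$ is $o(n)$, by \eqref{eq:matrix}. Its other entries are products of means, so by \eqref{eq:w1} their squares sum to at most $(sw_1'+4/m)^2=O(\delta^{-3/2})=o(n)$. The squares of the corresponding entries of $G_\phi^{[n]}$ also sum to $o(n)$, because $\ell\to\infty$ and the rows of $G_\phi$ are shifts of $m$ square summable sequences. So $\|A_\phi-G_\phi^{[n]}\|=o(\sqrt n)$. Averaging over $\phi$, the second moment matrix of the word is within $o(\sqrt n)$ of $G^{[n]}$. Therefore $w_2=n(K+o(1))$.

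\textit{The rate:} By \eqref{eq:whole}, $\chi(2b)^{3/2}=O(\delta^{3/2})=o(n\delta^4)$. Also $\lambda/n=O(\delta^5)$. Now \eqref{eq:exp} gives
\[
r=\frac1nI(X^n;Y^n)=I_W(1/m)-\tfrac12K\delta^4+o(\delta^4).
\]
Since $r=O(\delta^2)$, Lemma~\ref{lem:code} loses only $o(\delta^4)$. Thus $\limsup\Delta/\delta^4\le K/2$. Taking the infimum over processes proves (a).

\textit{The case $(m,U)=(2,3)$:} If $\eta=0$, the level equals $2$ in every second slot. Starting from such a slot, the sequence $T$ consists of pairs $(\xi_j,-\xi_j)$. Here $\xi$ is a stationary $\pm1$ process, and every such process can occur. With $a_j=\E\xi_0\xi_j$, we have $c_{2j}=a_j$ and $c_{2j+1}=-(a_j+a_{j+1})/2$. So
\[
K=\sum_{j\ge1}a_j^2+\frac14\sum_{j\ge0}(a_j+a_{j+1})^2,\qquad a_0=1 .
\]
This is a convex quadratic function on square summable sequences. Its gradient vanishes when $a_{j-1}+6a_j+a_{j+1}=0$ for all $j\ge1$. Hence it is minimized by $a_j=\rho^j$ with $\rho=2\sqrt2-3$. These are the correlations of the symmetric Markov chain which changes sign with probability $2-\sqrt2$. Therefore
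\[
\kappa(2,3)=\frac{\rho^2+(1+\rho)^2/4}{1-\rho^2}=\frac{\sqrt2-1}2 .
\]
Since $I_W(1/2)=\delta^2/2+\delta^4/12+O(\delta^6)$, (c) follows.
\end{IEEEproof}

\begin{corollary}
In the setting of Theorem~\ref{thm:threshold},
\[
1<\liminf_{\delta\to0}\frac C{R_0}\le\limsup_{\delta\to0}\frac C{R_0}\le\frac{(m-1)(1+\sqrt m)^2}{m^2}\le\frac{27}{16}.
\]
For $U=m$ the ratio tends to $(m-1)(1+\sqrt m)^2/m^2$, which equals $27/16$ when $m=4$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:threshold}, $C/(2\delta^2)\to(m-1)/m^2$. The maximum of $p(1-p)/(1+(m-1)p)$ is $(1+\sqrt m)^{-2}$, attained at $p=1/(1+\sqrt m)$. So \eqref{eq:polA} gives the bound on the upper limit, and \eqref{eq:R0up} gives the limit for $U=m$. With $x=m^{-1/2}$ the bound is $(1-x)(1+x)^3$, which is largest at $x=1/2$.

For the strict inequality, consider all stationary joint laws of the level and the two inputs. They form a compact set, on which $\sum_u\pi_up_u(1-p_u)$ is continuous and $\sum_u\pi_up_u\le1/m$. By strict concavity, the first sum reaches $(m-1)/m^2$ only if $p_u=1/m$ whenever $\pi_u>0$. But $p_u=0$ at the lowest level with $\pi_u>0$, since sending $1$ lowers the level when $m\ge2$. Hence $\limsup R_0/(2\delta^2)<(m-1)/m^2$.
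\end{IEEEproof}

\section{Discussions and Conclusions}
With a noiseless first hop, the rate $R_0$ of \cite{bma} can be improved by a factor arbitrarily close to $1.8848\ldots$, and never by more. In our examples the loss comes from conditioning on the battery level in \eqref{eq:R0}. A periodic word carries information in its phase, and the battery level reveals this phase, so the formula gives no credit for it. The comparison is with the single-letter rate, and a finer analysis of the codes of \cite{bma} may give more.

\textbf{The threshold}: On a very noisy BSC, the relay should use nearly all of its energy, and no residue class of slots should stay silent for long. A battery of size $2m-1$ is the smallest that allows both. With a smaller battery, the relay can move the silent class only by giving up energy. For $m\ge3$, doing so once every $n$ slots loses order $\delta^2/n+n\delta^4$, which explains the exponent $3$.

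\textbf{What is not determined here}: We evaluated \eqref{eq:kappa} in closed form only for $(m,U)=(2,3)$. Below the threshold we did not find the coefficient of the gap, and for $m=U=2$ we only bounded its order. Our results also do not give the exact capacity at a fixed noise level, or with a noisy first hop.

\end{document}
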